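# Spectral Bounds for Threshold Gates That Make Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral-Bound Theorem of Roychowdhury, Orlitsky, Siu and Kailath gives a lower bound on the number $S$ of input functions of a threshold gate that computes a boolean function exactly. The known spectral arguments continue to work when the gate errs on a fraction of the inputs of order $1/S$. We go beyond this error rate, with no restriction on the weights.

Let $L=\log_2(1/(64\lambda S))$, with $\lambda$ as specified below, and assume $L\ge1$. We prove: (1) if all spectral coefficients of $f$ have magnitude at most $\lambda$, then a gate with $S$ parity inputs differs from $f$ on a fraction $\Omega(\min\{S^{-1/2},L^2/S\})$ of the inputs; (2) for the $n$-variable Inner Product function and $n^4\le S\le 2^{n/4}$, this fraction is $\Omega(n^2/S)$, which improves the bound $\Omega(1/S)$ of Servedio and Viola; (3) if $S$ arbitrary real input functions are shared by a family of boolean functions with normalized spectral norm $\lambda$, then the average error is $\Omega(\min\{1,L/S\})$; and (4) for $\log_2N\le S\le N^{0.49}$, a real matrix of rank $S$ differs in sign from any $N\times N$ Hadamard matrix in $\Omega(N^2\log N/S)$ entries. We also show that, for a single function, orthogonality of the input functions alone permits no improvement over $1/S$.

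## 1 Introduction

A threshold gate forms a real linear combination of $S$ input functions and outputs its sign. The Spectral-Bound Theorem of Roychowdhury, Orlitsky, Siu and Kailath [13] says that if the output is $f$, then the coefficients $\beta_i$ of the projection of $f$ onto the (boolean) input functions satisfy $\sum_i|\beta_i|\ge1$. For orthogonal input functions it follows that $S\ge1/\lambda$, where $\lambda$ is their largest correlation with $f$ in magnitude. The case of parities is due to Bruck [4]. Forster [6] later proved a bound of the same form for arbitrary input functions that are shared by a family of output functions.

These results concern exact computation. Much less is known when the gate may be wrong on a fraction $\varepsilon$ of the inputs. The difficulty is that the weights are unrestricted. The linear combination may be enormous where the gate is wrong and tiny where it is right, and its correlation with $f$ then says nothing about the correct outputs. The uncertainty principle excludes this only when $\varepsilon$ is below about $1/S$.

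Servedio and Viola [14] proved that a gate with $S$ parity inputs differs from Inner Product on a fraction $\Omega(1/S)$ of the inputs, for $S$ in the range of the spectral bound. They proposed approximation by sparse polynomials as a special case of matrix rigidity in which progress might be possible. The rigidity bounds known for polynomial-time computable matrices [8, 15] correspond to an error of order $n/S$ for functions of $n$ variables. Those bounds require agreement in value, whereas a threshold gate needs only agreement in sign.

In this paper we first move to a part of the domain on which the errors are evenly spread, and only then measure correlations. This gives: (1) a spectral bound for parity inputs that tolerates an error of order $n^2/S$ when the spectrum is flat and $n^4\le S\le2^{n/4}$; (2) a spectral bound for arbitrary input functions shared by a family, which gains a logarithmic factor over $1/S$; (3) consequences for circuits of depth two and three and for the rigidity of Hadamard matrices; and (4) a construction showing that some hypothesis beyond orthogonality is needed. To our knowledge, (1) is the first bound for the problem of [14] that passes the order $n/S$ supplied by rigidity when $S$ is superpolynomial in $n$.

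Section 3 states the results and compares them with earlier work. Section 4 contains complete proofs.

## 2 Definitions and Background

We identify the assignments to $n$ boolean variables with the group $\mathbb F_2^n$. A *boolean function* takes values in $\{-1,1\}$. Expectations are uniform unless stated otherwise, and $\|p\|^2=\mathbb E[p^2]$.

The *parities* are the functions $\chi_a(x)=(-1)^{a\cdot x}$, including the constant $\chi_0$. The *spectral coefficients* of a real function $p$ are its correlations $\hat p(a)=\mathbb E[p\chi_a]$. For a boolean function $f$, put
$$\lambda(f)=\max_a|\hat f(a)|.$$
The function is *bent* if $\lambda(f)=2^{-n/2}$. Inner Product mod 2 is an example.

**Definition 1** Consider a gate with real input functions $f_1,\dots,f_S$ and real weights $w_1,\dots,w_S$, and let $p=\sum_iw_if_i$. Its *error set* with respect to $f$ is
$$\mathcal E=\{x: f(x)p(x)\le0\}.$$
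Its *error* is the fraction of points that lie in $\mathcal E$.

A family $g_1,\dots,g_M$ of boolean functions on a set of $N$ points is represented by the $N\times M$ matrix $H(x,y)=g_y(x)$. Its *normalized spectral norm* is
$$\lambda(H)=\|H\|_{\rm op}/\sqrt{NM},$$
where $\|H\|_{\rm op}$ is the largest singular value. Every row has length $\sqrt M$, so $\lambda(H)^2\ge1/N$. Equality holds for Hadamard matrices.

Given $\lambda$ and $S$, we write throughout
$$L=\log_2\frac1{64\lambda S}.$$
Thus $L$ measures, in bits, how far $S$ lies below the exact spectral bound.

## 3 Summary of Results

Our main result concerns parity inputs.

**Parity-Input Theorem** *There is an absolute constant $c>0$ with the following property. Let $f$ be a boolean function with $\lambda(f)\le\lambda$, and suppose that $L>0$. Then every threshold gate with $S$ parity inputs has error*
$$\varepsilon\ \ge\ c\,\min\Big\{\frac1{\sqrt S},\ \frac{L^2}{S}\Big\}$$
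*with respect to $f$.*

Setting $\varepsilon=0$ recovers the exact bound $S\ge1/\lambda(f)$ of [4, 13], up to the factor 64. The correlation argument by itself gives $\varepsilon=\Omega(1/S)$. The theorem gains a factor of order $L^2$ once $S\ge L^4$.

**Corollary 1** *If $f$ is a bent function of $n$ variables and $n^4\le S\le2^{n/4}$, then every threshold gate with $S$ parity inputs has error $\Omega(n^2/S)$ with respect to $f$.*

This improves the bound of [14] by a factor of order $n^2$. The gain also gives a bound for depth-three circuits with unrestricted weights.

**Corollary 2** *Suppose that a bent function of $n$ variables is computed exactly by a threshold gate whose inputs are $m$ AND gates, each applied to any number of parities and negated parities. Then $m=\Omega(n^2)$.*

One might expect the same improvement for all orthogonal input functions, since the exact bound holds for them. The following example rules this out.

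**Construction 1** *Let $f$ be any boolean function of $n$ variables, and let $1\le k\le n$ with $n-k$ even. There is an orthogonal basis of boolean functions, each having correlation at most $2^{-(n-k)/2}$ in magnitude with $f$, such that a gate with $S=2^k-1$ inputs from this basis has error exactly $1/(S+1)$.*

For general input functions we therefore use Forster's setting, in which the same inputs serve a family of outputs. The inputs need not be orthogonal, boolean or bounded.

**Arbitrary-Input Theorem** *Let $g_1,\dots,g_M$ be boolean functions whose matrix satisfies $\lambda(H)\le\lambda$, and suppose that $L\ge1$. Fix any $S$ real input functions, and for each $g_y$ choose any threshold gate with these inputs. Then the average error of the $M$ gates satisfies*
$$\varepsilon\ \ge\ \min\Big\{\frac1{24},\ \frac{L}{288\,S}\Big\}.$$

Forster's argument, with exceptional entries treated as in Razborov and Sherstov [12], gives $\varepsilon\ge(1/S-\lambda)/2$. For $S\ge L$, the theorem gains a factor of order $L$.

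The theorem also applies to the translates $g_y(x)=f(x+y)$ of a single function, for which $\lambda(H)=\lambda(f)$. A gate with parity inputs can be translated by changing the signs of its weights. Hence, for parity inputs and $L\ge1$, the two theorems give the following orders of error.

| Number of inputs | $S\le L$ | $L\le S\le L^2$ | $L^2\le S\le L^4$ | $L^4\le S$ |
|---|---|---|---|---|
| Error at least | $1$ | $L/S$ | $1/\sqrt S$ | $L^2/S$ |

**Corollary 3** *Fix $\gamma>0$, and let $N$ be sufficiently large. If $H$ is an $N\times N$ Hadamard matrix and $\log_2N\le S\le N^{1/2-\gamma}$, then every real matrix of rank at most $S$ differs from $H$ in sign in $\Omega_\gamma(N^2\log N/S)$ entries.*

In particular, this many entries of $H$ must be changed to reduce its real rank to $S$. The best bound we know of for Hadamard matrices in this range is $\Omega(N^2/S)$, due to Kashin and Razborov [10]. Corollary 3 reaches the order obtained for other matrices in [8, 15], and does so for signs.

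Recent work treats constant error. Alman and Liang [1] give sharp rigidity bounds for the Walsh–Hadamard matrix at rank $O(\log N)$. Bindua, Hatami, Karimi and Robere [3] show that $N^{o(1)}$ input functions suffice for this matrix at constant error, so the exact bound $\sqrt N$ must deteriorate as the error grows.

Finally, the reduction of Forster et al. [7] transfers the second theorem to depth-two threshold circuits.

**Corollary 4** *Consider a depth-two threshold circuit with $m$ bottom gates, integer bottom weights of magnitude at most $W$, and arbitrary top weights. If $1\le mW\le2^{n/4}$ and $n$ is sufficiently large, then the circuit differs from Inner Product on $2n$ variables on a fraction $\Omega(1/(mW))$ of the inputs.*

## 4 Proofs

Both proofs arrange that the error set carries at most one sixth of the squared norm of the linear combination. We first show why this suffices.

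### 4.1 From squared norm to correlation

Even a small share of the squared norm can cancel the correlation of $p$ with $f$. We therefore test $f$ against a polynomial in $p$ that imitates $p|p|$. It comes from the classical Chebyshev approximation of $|t|$.

**Lemma 1** *For every integer $d\ge1$ there is a polynomial $g$ with $|t|\le g(t)\le|t|+1/d$ on $[-1,1]$, whose coefficients have absolute sum at most $2\cdot6^d$.*

*Proof.* Let $T_j$ be the Chebyshev polynomials. The Fourier series of $|\cos\theta|$ gives
$$|t|=\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{(-1)^{k-1}}{4k^2-1}T_{2k}(t).$$
The terms with $k>d$ have total magnitude at most $\tau=2/(\pi(2d+1))$. Let $g$ be the sum of the other terms, plus $\tau$. Then $|t|\le g(t)\le|t|+2\tau$, and $2\tau\le1/d$.

The Chebyshev coefficients of $g$ have absolute sum $4/\pi<2$. By the recurrence $T_{j+1}=2tT_j-T_{j-1}$, the coefficients of $T_j$ have absolute sum at most $(1+\sqrt2)^j$. The claim follows since $(1+\sqrt2)^2<6$. ∎

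**Lemma 2** *Let $h$ be a $\pm1$-valued function and $q$ a real function on a finite probability space. Suppose that $\mathcal E=\{hq\le0\}$ has probability at most $\varepsilon$, and that*

*(a) $|q|\le1$ and $\mathbb E[q^2]\ge1/S$;*

*(b) $|\mathbb E[hq^j]|\le\lambda'$ for every integer $j\ge1$;*

*(c) $\mathbb E[q^2\mathbf 1_{\mathcal E}]\le\frac16\mathbb E[q^2]$.*

*Then*
$$\log_2\frac1{64\lambda'S}\le3\sqrt{\varepsilon S}.$$

*Proof.* Take $g$ from Lemma 1 with $d=\lfloor\sqrt{\varepsilon S}\rfloor+1$. Outside $\mathcal E$ we have $hq\,g(q)\ge q^2$. On $\mathcal E$ we have
$$hq\,g(q)\ge-q^2-\frac{|q|}d\ge-2q^2-\frac1{4d^2}.$$
Therefore
$$\mathbb E[hq\,g(q)]\ \ge\ \mathbb E[q^2]-3\,\mathbb E[q^2\mathbf 1_{\mathcal E}]-\frac{\varepsilon}{4d^2}\ \ge\ \frac1{2S}-\frac1{4S}=\frac1{4S}.$$
By (b), the left side is at most $2\cdot6^d\lambda'$. Hence $1/(\lambda'S)\le8\cdot6^d\le64\cdot8^{\sqrt{\varepsilon S}}$. ∎

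### 4.2 Parity inputs

A combination of $S$ parities has at most a fraction $\varepsilon S$ of its squared norm on a set of density $\varepsilon$. This is the uncertainty principle of Donoho and Stark [5]. The next lemma can remain useful when $\varepsilon S$ is large.

**Lemma 3** *Let $p$ have its nonzero spectral coefficients in a set $\mathcal S$ of size $S$, and let $\mathcal E$ be any set of density $\varepsilon$. Define*
$$\eta=\max_{a\ne0}|\widehat{\mathbf 1_{\mathcal E}}(a)|,\qquad r=\max_{a\ne0}|\mathcal S\cap(\mathcal S+a)|,$$
*where an empty maximum is zero. Then*
$$\mathbb E[p^2\mathbf 1_{\mathcal E}]\le36\,(\varepsilon^2S+\eta r)^{1/4}\,\mathbb E[p^2].$$

*Proof.* Put $\Delta=\varepsilon^2S+\eta r$. List the $S$ coefficients in order of decreasing magnitude. For each $j\ge0$ with $2^j\le S$, let $p_j$ consist of the terms in positions $2^j$ through $\min\{2^{j+1}-1,S\}$.

Let $m_j$ be the largest magnitude of a coefficient of $p_j$, and put $b_j=2^{j/2}m_j$. Then $\|p_j\|\le b_j$. Also $b_0=\|p_0\|$, and $b_j^2\le2\|p_{j-1}\|^2$ for $j\ge1$. Thus
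$$\sum_jb_j^2\le3\|p\|^2.\tag{1}$$

Fix $j$, and set
$$u=p_j\mathbf 1_{\mathcal E},\qquad v=|u|,\qquad w(t)=\mathbb E_z[v(z)v(z+t)].$$
Then $w\ge0$ and $\hat w=\hat v^2$. For all $x,y$ we have
$$v(x)v(y)\le\tfrac12\big(p_j(x)^2\mathbf 1_{\mathcal E}(y)+p_j(y)^2\mathbf 1_{\mathcal E}(x)\big).$$
Indeed, the left side vanishes unless both points lie in $\mathcal E$, and in that case this is the inequality of arithmetic and geometric means. Using the symmetry between $x$ and $y$, we obtain
$$
\begin{aligned}
\sum_a\hat u(a)^4&=\mathbb E_{x,y,z}\big[u(x)u(y)u(z)u(x+y+z)\big]\\
&\le\mathbb E_{x,y}\big[v(x)v(y)w(x+y)\big]\\
&\le\mathbb E_{x,y}\big[p_j(x)^2\mathbf 1_{\mathcal E}(y)w(x+y)\big]\\
&=\sum_a\widehat{p_j^2}(a)\,\widehat{\mathbf 1_{\mathcal E}}(a)\,\hat v(a)^2 .
\end{aligned}
$$

By Cauchy–Schwarz, $\hat v(0)^2\le\varepsilon b_j^2$. The term $a=0$ is therefore at most $\varepsilon^2b_j^4$. For $a\ne0$,
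$$|\widehat{p_j^2}(a)|=\Big|\sum_{a'}\hat p_j(a')\hat p_j(a+a')\Big|\le rm_j^2=r2^{-j}b_j^2 .$$
Moreover, $\sum_a\hat v(a)^2=\|u\|^2\le b_j^2$. Since $2^j\le S$, these estimates give
$$\sum_a\hat u(a)^4\le(\varepsilon^2+\eta r2^{-j})\,b_j^4\le2^{-j}\Delta\,b_j^4.\tag{2}$$

Now let $i\le j$. The function $p_i$ has at most $2^i$ nonzero coefficients, each of magnitude at most $m_i$. Hölder's inequality with exponents $4/3$ and $4$, together with (2), yields
$$
\big|\mathbb E[p_ip_j\mathbf 1_{\mathcal E}]\big|
=\Big|\sum_a\hat p_i(a)\hat u(a)\Big|
\le2^{3i/4}m_i\cdot2^{-j/4}\Delta^{1/4}b_j
=2^{-(j-i)/4}\Delta^{1/4}b_ib_j .
$$
Sum over all pairs, using $b_ib_j\le(b_i^2+b_j^2)/2$ and $\sum_{k\in\mathbb Z}2^{-|k|/4}<12$. This gives $\mathbb E[p^2\mathbf 1_{\mathcal E}]\le12\Delta^{1/4}\sum_jb_j^2$, and (1) completes the proof. ∎

Each of $\eta$ and $r$ measures a gain available from fixing one parity. The first reduces the error, and the second reduces the number of inputs.

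Both operations have precedents. Merging spectral coefficients by restriction is standard in the study of parity decision trees [16]. Reducing density by restriction, and the scale $\sqrt{\varepsilon S}$, occur in work on sparse matrices of low rank [9, 11]. Lemma 3 allows us to use the two operations together, whatever the sizes of the weights.

*Proof of the Parity-Input Theorem.* Let $\delta=216^{-4}$, so that $36\delta^{1/4}=1/6$. If $\varepsilon^2S>\delta/2$, then $\varepsilon\ge10^{-5}/\sqrt S$ and we are done. Assume from now on that $\varepsilon^2S\le\delta/2$.

Let $p$ be the linear combination formed by the gate. We construct nested affine subspaces $A_0=\mathbb F_2^n,A_1,\dots$, where $A_k$ has codimension $k$. Identify $A_k$ affinely with $\mathbb F_2^{n-k}$. Each parity then restricts to a parity or its negative.

Let $\varepsilon_k$ be the density of the error set in $A_k$. Let $S_k$ be the number of nonzero spectral coefficients of $p$ restricted to $A_k$, and put $K_k=\varepsilon_kS_k$. Neither $\varepsilon_k$ nor $S_k$ will increase with $k$. In particular $\varepsilon_k<1$, so the restriction of $p$ is nonzero and $S_k\ge1$.

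Compute $\eta$ and $r$ on $A_k$, and stop if $\eta r\le\delta/2$. Otherwise $K_k>0$, and two moves are available.

1. Choose $a$ attaining $\eta$. The error densities on the two hyperplanes $\chi_a=\pm1$ are $\varepsilon_k-\eta$ and $\varepsilon_k+\eta$, in some order. Passing to the better one multiplies $K_k$ by at most $1-\eta/\varepsilon_k$.

2. Choose $a$ attaining $r$. On either hyperplane $\chi_a=\pm1$, there are $r/2$ disjoint pairs of parities in the support that become equal up to sign. Passing to a hyperplane with error density at most $\varepsilon_k$ multiplies $K_k$ by at most $1-r/(2S_k)$.

The product of the two relative gains is $\eta r/(2K_k)>\delta/(4K_k)$. Hence one of them exceeds $\sqrt\delta/(2\sqrt{K_k})$, and we make that move. Since $\sqrt{1-t}\le1-t/2$,
$$\sqrt{K_{k+1}}\le\sqrt{K_k}-\frac{\sqrt\delta}4 .$$
As $K_0\le\varepsilon S$, the process stops at a step
$$k\le4\sqrt{\varepsilon S/\delta}.\tag{3}$$

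We now work on the final subspace $A_k$. Let $q$ be the restriction of $p$, divided by the absolute sum of its spectral coefficients. We check the hypotheses of Lemma 2, with $h$ the restriction of $f$.

For (a), we have $|q|\le1$, and $\mathbb E[q^2]\ge1/S_k\ge1/S$ by Cauchy–Schwarz.

For (b), each spectral coefficient of $h$ is a signed sum of $2^k$ coefficients of $f$, so it has magnitude at most $2^k\lambda$. The absolute sum of spectral coefficients is submultiplicative, and is therefore at most 1 for every $q^j$. Thus (b) holds with $\lambda'=2^k\lambda$.

For (c), we have $\varepsilon_k^2S_k+\eta r\le\delta$, so Lemma 3 gives the required bound.

Lemma 2 and (3) now give
$$L\le k+3\sqrt{\varepsilon S}\le(4\cdot216^2+3)\sqrt{\varepsilon S}\le2\cdot10^5\sqrt{\varepsilon S}.$$
The theorem follows with $c=10^{-11}$. ∎

### 4.3 Arbitrary inputs

We use a weighted form of the normalization of Forster [6] and Barthe [2]. A proof is included for completeness.

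**Lemma 4** *Let $(v_x)$ be a finite family of at least $S$ vectors in $\mathbb R^S$, any $S$ of which are linearly independent. Let $\mu$ be a probability distribution on the indices with $\mu_{\max}=\max_x\mu(x)<1/S$. There is a positive definite matrix $B$ such that the unit vectors $u_x=Bv_x/|Bv_x|$ satisfy*
$$\sum_x\mu(x)u_xu_x^T=I/S.$$

*Proof.* Consider $\Phi(G)=\sum_x\mu(x)\ln(v_x^TGv_x)$ on positive definite matrices of determinant 1. Let $G$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_S$ and orthonormal eigenvectors $e_1,\dots,e_S$.

By independence and compactness of the orthogonal group, there is $\kappa>0$, not depending on $G$, with the following property. For each $1\le j\le S$, at most $S-j$ of the vectors have a projection shorter than $\kappa$ onto the span of $e_1,\dots,e_j$. If $j(x)$ is the first index at which the projection of $v_x$ has length at least $\kappa$, then $v_x^TGv_x\ge\kappa^2\sigma_{j(x)}$. Summing by parts and using $\sum_j\ln\sigma_j=0$, we get
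$$\Phi(G)\ge2\ln\kappa+\Big(\frac1S-\mu_{\max}\Big)\sum_{j<S}(S-j)\ln\frac{\sigma_j}{\sigma_{j+1}} .$$
The sublevel sets of $\Phi$ are therefore compact, and a minimizer $G$ exists.

Put $B=G^{1/2}$. For symmetric $Z$ of trace zero, differentiating $\Phi(Be^{tZ}B)$ at $t=0$ gives $\sum_x\mu(x)u_x^TZu_x=0$. So $\sum_x\mu(x)u_xu_x^T$ is a multiple of $I$, and its trace is 1. ∎

*Proof of the Arbitrary-Input Theorem.* Suppose that $\varepsilon<1/24$ and $\varepsilon<L/(288S)$. Let $v_x=(f_1(x),\dots,f_S(x))^T$, and let $w_y$ be the weight vector of the gate for $g_y$.

Perturb these vectors slightly, so that any $S$ of the $v_x$ are independent and no $w_y$ is zero. (Note that $N\ge\lambda^{-2}>S$.) Correct outputs are defined by strict inequalities, so they remain correct. Hence
$$\mathcal E=\{(x,y):H(x,y)\,v_x^Tw_y\le0\}$$
has density at most $\varepsilon$.

*Spreading the errors.* Put $T=96S$. Among nonnegative functions $\alpha(x)$ and $\beta(y)$ of mean 1, choose a pair minimizing
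$$F(\alpha,\beta)=T\,\mathbb E[\alpha\beta\mathbf 1_{\mathcal E}]+\mathbb E[\alpha\ln\alpha]+\mathbb E[\beta\ln\beta].$$
A minimizer exists by compactness. Write $\mathbb E'$ for expectation under the product distribution with density $\alpha(x)\beta(y)$. All three terms of $F$ are nonnegative, and $F(\alpha,\beta)\le F(1,1)\le T\varepsilon$. In particular $\mathbb E'[\mathbf 1_{\mathcal E}]\le\varepsilon$.

Let $\theta(x)=\mathbb E_y[\beta(y)\mathbf 1_{\mathcal E}(x,y)]$, $Z=\mathbb E[e^{-T\theta}]$ and $\alpha^*=e^{-T\theta}/Z$. The first two terms of $F$ add up to $\mathbb E[\alpha\ln(\alpha/\alpha^*)]-\ln Z$. Minimality therefore forces $\alpha=\alpha^*$, and then $-\ln Z\le T\varepsilon$. The same reasoning applies to $\beta$. Thus
$$0<\alpha(x)\le e^{T(\varepsilon-\theta(x))},\qquad 0<\alpha,\beta\le e^{T\varepsilon}\le e^{L/3}\le2^{L/2}.\tag{4}$$

Let $a(x)$ and $b(y)$ have mean zero under $\mathbb E'$. The function $t\mapsto F(\alpha(1+ta),\beta(1+tb))$ has a local minimum at zero. Its coefficient of $t^2$ is therefore nonnegative:
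$$T\,\mathbb E'[ab\mathbf 1_{\mathcal E}]+\tfrac12\mathbb E'[a^2]+\tfrac12\mathbb E'[b^2]\ge0.$$
Rescaling $a$ and $b$, and changing the sign of one of them, gives
$$\big|\mathbb E'[ab\mathbf 1_{\mathcal E}]\big|\le\frac1T\sqrt{\mathbb E'[a^2]\,\mathbb E'[b^2]}.\tag{5}$$

*Normalizing the vectors.* By (4), each point $x$ has probability
$$\alpha(x)/N\le2^{L/2}\lambda^2\le2^L\lambda<1/S.$$
Apply Lemma 4. Replace $v_x$ by $Bv_x$ and $w_y$ by $B^{-1}w_y$, and scale all vectors to unit length. This does not change $\mathcal E$. With $q(x,y)=v_x^Tw_y$, we now have
$$\mathbb E'[v_xv_x^T]=I/S,\qquad|q|\le1,\qquad\mathbb E'[q^2]=1/S.$$
This is hypothesis (a) of Lemma 2, for $h=H$ and the distribution $\mathbb E'$.

For (b), note that $q^j$ is the inner product of the unit vectors $v_x^{\otimes j}$ and $w_y^{\otimes j}$. Apply the definition of $\lambda(H)$ to each coordinate, and then use Cauchy–Schwarz and (4):
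$$|\mathbb E'[Hq^j]|\le\lambda\sqrt{\mathbb E[\alpha^2]\,\mathbb E[\beta^2]}\le2^{L/2}\lambda .$$

*The squared norm on the errors.* Let $V_x=v_xv_x^T$, $W_y=w_yw_y^T$ and $\bar W=\mathbb E'[W_y]$. Since $W_y-\bar W$ has trace zero, the entrywise inner product satisfies
$$q(x,y)^2=\rho(x)+\langle V_x-I/S,\ W_y-\bar W\rangle,\qquad\text{where }\rho(x)=\langle V_x,\bar W\rangle .$$
The matrices $V_x$ and $W_y$ have Frobenius norm 1, and subtracting their means cannot increase their mean squared norms. Apply (5) to each entry and sum by Cauchy–Schwarz. The second term then contributes at most $1/T$ to $\mathbb E'[q^2\mathbf 1_{\mathcal E}]$.

The first term contributes $\mathbb E'[\rho\theta]$, where $0\le\rho,\theta\le1$ and $\mathbb E'[\rho]=1/S$. By (4), the points with $\theta(x)>1/12$ have total probability at most $e^{-T/24}=e^{-4S}\le1/(24S)$. Altogether,
$$\mathbb E'[q^2\mathbf 1_{\mathcal E}]\le\frac1{12S}+\frac1{24S}+\frac1{96S}<\frac1{6S},$$
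which is hypothesis (c).

Lemma 2 with $\lambda'=2^{L/2}\lambda$ gives $L/2\le3\sqrt{\varepsilon S}<3\sqrt{L/288}$. Hence $L<1/8$, contradicting $L\ge1$. ∎

### 4.4 The corollaries and the construction

*Proof of Corollary 1.* The hypothesis $n^4\le2^{n/4}$ forces $n\ge48$, so $L\ge n/4-6\ge n/8$. Also $S\ge n^4$ implies $1/\sqrt S\ge n^2/S$. Apply the Parity-Input Theorem. ∎

*Proof of Corollary 2.* We may assume that $n$ is large and $m\le n^2$. The top gate forms a linear combination of the indicators of at most $m+1$ nonempty affine subspaces, including the whole space. Let their codimensions be $c_i$, and put
$$t_k=\sum_i2^{-|c_i-k|}.$$
Since $\sum_kt_k\le3(m+1)$, some integer $k\in[n/10,n/5]$ has $t_k=O((m+1)/n)$.

Delete the terms with $c_i>k$, and expand each remaining indicator into $2^{c_i}$ parities. The resulting gate has $S\le t_k2^k\le2^{n/4}$ inputs, so $L=\Omega(n)$. It can err only on the deleted subspaces, so $\varepsilon\le t_k2^{-k}$.

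We have $\varepsilon^2S\le t_k^32^{-k}=o(1)$. The Parity-Input Theorem therefore gives $t_k^2\ge\varepsilon S=\Omega(n^2)$, and hence $m=\Omega(n^2)$. ∎

*Proof of Corollary 3.* The columns of a matrix of rank at most $S$ are linear combinations of $S$ functions. Here $\lambda=N^{-1/2}$, so $L\ge\gamma\log_2N-6$. Apply the Arbitrary-Input Theorem. ∎

*Proof of Corollary 4.* Write the input as $(x,y)$, with $n$ variables in each part. The matrix of Inner Product is Hadamard, so $\lambda=2^{-n/2}$.

In each bottom gate, the contribution of $x$ to the weighted sum takes at most $nW+1$ values. Use the indicators of these values as input functions of $x$. For every $y$, the sum formed by the top gate is a linear combination of these functions. We may therefore take $S=m(nW+1)$, which gives $L=\Omega(n)$ and $L/S=\Omega(1/(mW))$. Apply the Arbitrary-Input Theorem. ∎

*Proof of Construction 1.* Write $x=(x',x'')$, where $x'$ has $k$ variables. Let $b(x'')$ be bent, with $b=1$ if $k=n$. Take the functions
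$$f(x)\chi_a(x')\chi_{a'}(x'')\quad(a\ne0),\qquad\text{and}\qquad f(x)b(x'')\chi_{a'}(x''),$$
where $a'$ ranges over $\mathbb F_2^{n-k}$. These are $2^n$ mutually orthogonal boolean functions. Those of the first kind are uncorrelated with $f$, and those of the second kind have correlation $\pm2^{-(n-k)/2}$.

Give weight $-1$ to each of the $2^k-1$ functions $f(x)\chi_a(x')$ with $a\ne0$. The weighted sum is $f(x)(1-2^k\mathbf 1_{\{x'=0\}})$. It has the wrong sign exactly when $x'=0$. ∎

## 5 Concluding Remarks

We have shown that the spectral bound survives error rates above $1/S$. The gain is a factor of order $L^2$ for parity inputs when $S\ge L^4$, and a factor of order $L$ for arbitrary shared inputs when $S\ge L$. These factors are polynomial in the number of variables. We do not improve the exact bound $1/\lambda$, and at constant error our results give only $S=\Omega(n)$ for bent functions.

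The second factor of $L$ comes from the exact merging of parities under restriction, for which we know no counterpart among arbitrary input functions. Obtaining that factor in the Arbitrary-Input Theorem would take the rigidity of Hadamard matrices beyond the order reached in [8, 15].
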